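# Borrowing from Possibly Similar Densities While Dominating the Kernel Estimator

Claude

*Autonomous unpublished manuscript*

Some key words: multiple density estimation, inadmissibility, data-driven bandwidth, negative transfer

## Summary

Estimators that borrow from related samples gain when the densities are alike and can lose when they are not. For univariate densities under mean integrated squared error (MISE), we show that the loss can be removed exactly while the gain is kept asymptotically. Take a symmetric kernel of any order, subject to mild regularity and tail conditions, and any bandwidth rule confined to a known interval $[1/H,H]$. Take also any competing estimator, however it uses the other samples, that is independent of a specified vanishing fraction of the sample of interest. We construct a density estimator whose MISE is strictly below that of the full-sample kernel estimator for every sample size $n\ge3$ and every square integrable density. For bounded densities and $H$ polynomial in $n$, its MISE is also at most $1+o(1)$ times that of the competitor, plus any prescribed negative power of $n$. The proof shows that all these kernel estimators are inadmissible for $n\ge2$, whatever the bandwidth rule. The construction is explicit, but its constants are too conservative for routine use.

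## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$ on the real line, the kernel estimator with bandwidth $h$ is

$$\hat f_h(y)=n^{-1}\sum_{j=1}^nK_h(y-X_j),\qquad K_h(u)=K(u/h)/h. \tag{1}$$

Write $\mu_j=\int u^jK(u)du$ and $R(K)=\int K^2$. We assume that $K$ is symmetric and Lipschitz, with

$$\int K=1,\qquad \mu_2\ge0,\qquad |K(u)|+|K'(u)|\le C_Ke^{-|u|}\ \text{ a.e.} \tag{2}$$

The normal, Epanechnikov and biweight kernels qualify, as do their higher order versions. The order $\kappa$ of $K$ is the least $j\ge1$ with $\mu_j\ne0$. It is even, and it is finite because the Fourier transform of $K$ is analytic and not constant. Norms and inner products without a subscript are those of $L^2$. The loss of an estimate $u$ is $L(u)=\|u-f\|^2$, and $MISE(u)=EL(u)$.

Suppose samples are available from $Q$ densities $f_1,\dots,f_Q$ that may or may not resemble one another. Ker (2004) asked for an estimator that improves on the separate kernel estimates when they do and gives up little when they do not, without being told what the resemblance is. Adapting Hjort and Glad (1995), he multiplied a pooled estimate by an individual correction. His simulations suggested that, averaged over a set of dissimilar densities, perhaps nothing is lost. Individual losses can nevertheless be large: in his Table 1, the MISE for the seventh density at $n=500$ is six times that of the kernel estimator.

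We ask whether the strongest form of this objective can be met. Can an estimator have all the gain from borrowing and yet never lose, for any one of the densities, against the kernel estimator with a data-driven bandwidth?

The existing results known to us stop short of this. Ker and Liu (2017) average over the individual estimates, and Fan, Ke and Shi (2026) obtain optimal rates in a mixture model for related densities. Aggregation (Rigollet and Tsybakov, 2007; Bellec, 2017) comes within an additive remainder of the better of two estimators. That remainder is positive, and the comparison is with estimators deprived of the validation data. Cline (1988) determined which kernel estimators are admissible among kernel estimators, and the normal kernel is one of them. Muandet et al. (2016) improve kernel means by shrinkage, but the shrinkage that guarantees improvement depends on the unknown distribution.

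There are also reasons to expect a negative answer. For squared error at a point, a gain in rate at one density forces an unbounded relative loss at others (Brown and Low, 1996). Integrated loss leaves more room for superefficiency (Brown, Low and Zhao, 1997), yet for the histogram on a fixed finite set of equal bins the answer is still no. On densities that are constant within bins, the histogram is the multinomial maximum likelihood estimator, which is admissible (Johnson, 1971; Brown, 1981). An estimator that never does worse than it therefore gains nothing at those densities, even from independent samples of the very same density.

For the kernel estimator the answer is yes. Under (2), and for any bandwidth rule with a known bounded range away from zero, Proposition 1 gives strict domination for all $n\ge3$ and all square integrable densities. For bounded densities and large $n$, the same estimator essentially attains the MISE of an arbitrary borrowing procedure from which $o(n)$ observations are withheld.

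The construction has two steps. The first improves the kernel estimator by a small amount that is uniform in $f$ and in the bandwidth rule. The second switches to the borrowing procedure only when a confidence bound certifies an improvement. Such switches are familiar (Thomas, Theocharous and Ghavamzadeh, 2015; see also the tests of Marienwald, Fermanian and Blanchard, 2021). On their own they leave a positive remainder, because the confidence bound occasionally fails. Here the first step pays for those failures.

## 2.0 Borrowing with an Exact Guarantee

We fix the density of interest and drop its subscript. Let $H\ge\max(n,H_0)$, where $H_0$ is a sufficiently large constant depending only on $K$. Let $\hat h$ be any random variable with

$$1/H\le\hat h\le H, \tag{3}$$

and put $\hat f=\hat f_{\hat h}$. The rule may use all the data in any way. Since $H$ can be enlarged, (3) covers cross-validation, plug-in and reference rules once they are confined to a compact subinterval of $(0,\infty)$. Set

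$$a=\frac1{8\kappa+4},\qquad m=\lceil n^{1-2a}/4\rceil,\qquad \delta=\tfrac13H^{-25\kappa}. \tag{4}$$

A *candidate* is a jointly measurable, square integrable random function $\hat g$ such that $(\hat g,X_1,\dots,X_{n-m})$ is independent of the last $m$ observations. If the other samples are independent of the sample of interest, $\hat g$ may use all of them. In a panel whose vectors $(X_{1j},\dots,X_{Qj})$ are independent and identically distributed over $j$, it may use the first $n-m$ vectors. Dependence across units is then unrestricted.

For $M\ge1$, let $\mathcal F_M$ be the set of densities that are bounded by $M$ and give probability at least $3/4$ to some interval of length $M$. Every bounded density belongs to some $\mathcal F_M$.

PROPOSITION 1. *Assume (2) and (3), let $n\ge3$, and let $\hat g$ be any candidate. The estimator $\tilde f$ constructed below is a probability density with the following properties.*

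*(i) For every square integrable density $f$,*

$$MISE(\tilde f)\le MISE(\hat f)-\delta. \tag{5}$$

*(ii) There are $c_0,C_0>0$, depending only on $K$ and $M$, such that if $f\in\mathcal F_M$ and $\log H\le c_0n^a$, then*

$$MISE(\tilde f)\le(1+C_0n^{-a}\log H)\,MISE(\hat g)+\delta. \tag{6}$$

The estimator does not depend on $M$. Part (i) requires no smoothness, tail or similarity condition. In (6), taking $H$ to be a large power of $n$ makes $\delta$ smaller than any prescribed negative power of $n$, while the factor still tends to one. There is no remainder of order $1/n$, which matters because a pooled estimator can have MISE far below $1/n$.

The proof occupies Sections 2.1 to 2.5. The letters $c,C$ denote positive constants that depend only on $K$ in Sections 2.1 and 2.2, and on $K$ and $M$ afterwards.

### 2.1 Improving the Kernel Estimator for Every Bandwidth Rule

PROPOSITION 2. *Assume (2), and let $n\ge2$ and $H\ge\max(n,H_0)$. There is a random function $D$, constructed from $X_1,\dots,X_n$ and not from $\hat h$, such that $f^*=\hat f-H^{-20\kappa}D$ satisfies*

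$$MISE(f^*)\le MISE(\hat f)-3\delta \tag{7}$$

*for every rule obeying (3) and every square integrable density. In particular, $\hat f$ is inadmissible. Moreover, $\|f^*-\hat f\|$ and $\|f^*-\hat f\|_\infty$ are at most $H^{-3}$.*

The idea is as follows. A Bayes rule for this loss is a predictive density. If $\hat f$ were one, then given $X_1,\dots,X_{n-1}$, the observation $X_n$ and a draw from $\hat f$ would be exchangeable. Every antisymmetric function of the pair would then have mean zero. We exhibit one whose integral against $\hat f$ is positive for all bandwidths at once.

West (1991) studied the coherence of kernel estimates as predictive densities, and Eaton (1992) linked admissibility with symmetric Markov chains. Our search for an asymmetry was also suggested by the irreversibility of Fleming–Viot processes with parent-dependent mutation (Li, Shiga and Yao, 1999). None of these results is used in the proof.

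*Proof. Step 1: a window.* Put $d=H^2$ and $\rho=4H^3$. Join two of $X_1,\dots,X_{n-1}$ when their distance is at most $4d$. Let $J$ index the connected component of $X_1$, let $k=|J|$, and let $[\alpha,\beta]$ be the smallest interval containing that component. Define

$$I_r=[\alpha-rd,\beta+rd],\qquad I=I_3,\qquad O=I_3\setminus I_2 .$$

The points $X_j$ with $j<n$ and $j\notin J$ lie outside $I_4$. Choose the origin so that $\sum_{j\in J}X_j=0$. Since $\beta-\alpha\le4d(n-2)$, we have $I\subset[-\rho,\rho]$. Put $S=\sum_{j\in J}X_j^{\kappa+1}$. None of these objects depends on $X_n$.

*Step 2: an antisymmetric polynomial.* Write $x$ for the value of $X_n$, and fix any $h\in[1/H,H]$. Let

$$\nu(y)=\sum_{j\in J}K_h(y-X_j)+K_h(y-x).$$

Put $s=\operatorname{sign}\mu_\kappa$, $v=|\mu_\kappa|h^\kappa$ and $v_0=|\mu_\kappa|H^{-\kappa}$. Then $v\ge v_0$, and $v_0\le1$ if $H_0$ is large. By the definition of $\kappa$ and the choice of origin,

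$$\int\nu=k+1,\qquad\int y\,\nu(y)dy=x,\qquad\int y^{\kappa+1}\nu(y)dy=S+x^{\kappa+1}+(\kappa+1)svx .$$

Hence the antisymmetric polynomial

$$p_1(x,y)=s\left\{xy^{\kappa+1}-x^{\kappa+1}y-\frac Sk(x-y)\right\}$$

satisfies

$$\int p_1(x,y)\nu(y)dy=(\kappa+1)vx^2. \tag{8}$$

The right side is nonnegative for every $h$, but it vanishes at $x=0$. To repair this, let $q(y)=\rho^{\kappa-2}y^2+sy^\kappa$. On $I$ we have $0\le q(y)\le2\rho^{\kappa-2}y^2$. Since $\mu_2\ge0$, we also have $\int q(y)K_h(y-z)dy\ge q(z)+v$ for every $z$. Thus, for $x\in I$,

$$\int\{q(y)-q(x)\}\nu(y)dy\ge v-kq(x)\ge v_0-2H\rho^{\kappa-2}x^2 .$$

Set $\lambda=v_0/(H\rho^{\kappa-2})$ and $p(x,y)=p_1(x,y)+\lambda\{q(y)-q(x)\}$. Combining the last display with (8) gives

$$\int p(x,y)\nu(y)dy\ge\lambda v_0,\qquad x\in I. \tag{9}$$

The polynomial $p$ is antisymmetric and does not involve $h$. Bounding it term by term, and using $|S|/k\le\rho^{\kappa+1}$, gives

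$$|p(x,z+w)|\le5\rho^{\kappa+2}(1+|w|)^{\kappa+1},\qquad x,z\in I. \tag{10}$$

*Step 3: truncation.* Let $\Lambda=12H\|K\|_1\rho^{\kappa+2}$, and define the bounded antisymmetric function

$$G(x,y)=\big[p(x,y)+\Lambda\{1_O(x)1_{I_1}(y)-1_{I_1}(x)1_O(y)\}\big]1_I(x)1_I(y).$$

Call a quantity negligible if its absolute value is at most $H^Ce^{-H}$. Since $d/h\ge H$, condition (2) shows that

$$\int_{|w|\ge d}(1+|w|)^{\kappa+1}|K_h(w)|dw\ \text{ is negligible.} \tag{11}$$

If $x\notin I_2$, every observation not indexed by $J$ is at distance at least $d$ from $I_1$. Those indexed by $J$ are at distance at least $d$ from its complement. So $n\int_{I_1}\hat f_h$ differs negligibly from $k$, and

$$n\int_{I_1}\hat f_h\ge\tfrac12,\qquad x\notin I_2. \tag{12}$$

We claim that

$$n\langle G(x,\cdot),\hat f_h\rangle\ge\lambda v_0/2,\qquad x\in I. \tag{13}$$

For $x\in O$, (10) and (12) bound the left side below by $\Lambda/2-5n\|K\|_1\rho^{\kappa+2}\ge1$, which suffices. For $x\in I_2$, the left side differs from the integral in (9) by three terms:

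- the part of that integral outside $I$;
- the contribution on $I$ of the observations outside $I_4$;
- when $x\in I_1$, the term $\Lambda\int_O\nu$.

Each involves kernels only at distance at least $d$ from their centres, and so is negligible by (10) and (11). Since $\lambda v_0=cH^{5-5\kappa}$, (13) follows for large $H_0$.

*Step 4: the improvement.* Put $\eta=\lambda v_0/(4H)$ and

$$D(y)=G(X_n,y)+\eta\,1\{X_n\notin I\}\,1_{I_1}(y).$$

Inequalities (12) and (13) hold for every $h\in[1/H,H]$, and therefore for $\hat h$. They give

$$\langle D,\hat f\rangle\ge2\eta\,1\{X_n\in I\}+\frac\eta{2H}1\{X_n\notin I\}.$$

Conditionally on $X_1,\dots,X_{n-1}$, antisymmetry gives $\iint G(x,y)f(x)f(y)dxdy=0$. Consequently

$$E\langle D,f\rangle\le\eta\,E\int_{I_1}f\le\eta\,\mathrm{pr}(X_n\in I).$$

Subtracting, $E\langle D,\hat f-f\rangle\ge\eta/(2H)\ge H^{-5\kappa}$.

Also, $D$ vanishes outside $I$ and $\|D\|_\infty\le CH^{3\kappa+7}$. Hence $\|D\|^2\le CH^{6\kappa+17}\le H^{15\kappa}$. These bounds give the two assertions about $f^*-\hat f$, and

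$$MISE(f^*)-MISE(\hat f)=-2H^{-20\kappa}E\langle D,\hat f-f\rangle+H^{-40\kappa}E\|D\|^2\le-H^{-25\kappa}=-3\delta.\qquad\square$$

### 2.2 Deciding Whether to Borrow

Put $t=30\kappa\log H$, so that $e^{-t}\le3\delta H^{-10}$. Let $g=\min\{\max(\hat g,0),t\}$. We need a confidence bound for

$$\Delta=L(g)-L(f^*)=\|g\|^2-\|f^*\|^2+2\langle f,f^*-g\rangle .$$

No observations are left over to validate $f^*$. We therefore split $f^*-g$ into pieces, each of which is independent of part of the sample.

Let $\mathcal H$ consist of the points $1/H+jH^{-5}$, $j=0,1,\dots$, that do not exceed $H$. It has at most $H^6$ elements. Let $\check h$ be the largest one not exceeding $\hat h$. By (2), the $L^2$ and supremum norms of $\partial K_h/\partial h$ are at most $CH^2$ for $h\ge1/H$. Both norms of $\hat f-\hat f_{\check h}$ are therefore at most $CH^{-3}$. By Proposition 2, the function $r=f^*-\hat f_{\check h}$ satisfies

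$$\|r\|\le H^{-2},\qquad\|r\|_\infty\le H^{-2}. \tag{14}$$

Let block 0 consist of the last $m$ observations, and divide the rest as evenly as possible into blocks 1 and 2. The sizes $n_0=m$, $n_1$ and $n_2$ are positive because $n\ge3$. Write $\hat f_{h,b}$ for the kernel estimator from block $b$, $P_bu$ for the average of $u$ over that block, and $Pu=\int uf$. With $\pi_b=n_b/(n-m)$ for $b=1,2$, define

$$u_0=\pi_1\hat f_{h,1}+\pi_2\hat f_{h,2}-g,\qquad u_1=\frac{m\pi_2}n(\hat f_{h,0}-\hat f_{h,2}),\qquad u_2=\frac{m\pi_1}n(\hat f_{h,0}-\hat f_{h,1}). \tag{15}$$

Then $u_0+u_1+u_2=\hat f_h-g$. For each fixed $h$, the function $u_b$ is independent of block $b$. Put

$$w_b=2\left(\frac{tP_bu_b^2}{n_b}\right)^{1/2}+\frac{4t\|u_b\|_\infty}{n_b}.$$

Evaluating these quantities at $h=\check h$, let

$$\hat\Delta=\|g\|^2-\|f^*\|^2+2\sum_{b=0}^2P_bu_b,\qquad W=2\sum_{b=0}^2w_b+2H^{-2}.$$

The estimator, before the normalization of Section 2.5, is

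$$f^\dagger=\begin{cases}g,&\hat\Delta+W<0,\\ f^*,&\text{otherwise.}\end{cases} \tag{16}$$

The widths $w_b$ are empirical Bernstein bounds (compare Maurer and Pontil, 2009), and we verify them directly. Consider an average of $l$ independent, identically distributed, centred variables that are bounded by $U$ and have variance at most $\sigma^2$. Bernstein's inequality says that its absolute value exceeds $\sigma(2t/l)^{1/2}+Ut/(3l)$ with probability at most $2e^{-t}$.

Fix $h\in\mathcal H$ and $b$, and condition on $u_b$. Write $\sigma^2=Pu_b^2$, $U=\|u_b\|_\infty$ and $\tau=t/n_b$. Apply the inequality to $u_b$ and to $u_b^2$. With probability at least $1-4e^{-t}$,

$$|P_bu_b-Pu_b|\le\sigma(2\tau)^{1/2}+U\tau,\qquad|P_bu_b^2-\sigma^2|\le U\sigma(2\tau)^{1/2}+U^2\tau\le\sigma^2/2+2U^2\tau .$$

The second bound gives $\sigma^2\le2P_bu_b^2+4U^2\tau$ and $P_bu_b^2\le2\sigma^2+2U^2\tau$. Substitution yields

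$$|P_bu_b-Pu_b|\le w_b\le3\left(\frac{tPu_b^2}{n_b}\right)^{1/2}+\frac{7t\|u_b\|_\infty}{n_b}. \tag{17}$$

Let $\mathcal E$ be the event that (17) holds for all $h\in\mathcal H$ and all $b$. Then $\mathrm{pr}(\mathcal E^c)\le12H^6e^{-t}$. Since

$$\Delta-\hat\Delta=2\sum_b(Pu_b-P_bu_b)+2Pr,$$

we have $|\Delta-\hat\Delta|\le W$ on $\mathcal E$. On that event, a switch to $g$ lowers the loss.

On any outcome, a switch implies $\hat\Delta<0$. Since $|u_b|\le CH$ everywhere, it then follows that $\Delta<\Delta-\hat\Delta\le CH\le H^2$. Together with (7), this gives

$$MISE(f^\dagger)\le MISE(f^*)+12H^8e^{-t}\le MISE(\hat f)-2\delta \tag{18}$$

for every square integrable $f$.

### 2.3 Smoothing Parameter Considerations

To prove (6), we show that $W$ is small compared with the loss of the kernel estimator, whichever bandwidth was chosen. Lower bounds on that loss which are uniform in $h$ go back to Stone (1984). We need one with a very small exceptional probability.

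In this section and the next, $f\in\mathcal F_M$ and $\log H\le c_0n^a$. Since $H\ge n\ge3$, taking $c_0$ small makes $tn^{-a}$ as small, and $n$ as large, as we require.

LEMMA 1. *There is an event $\mathcal E'$ with $\mathrm{pr}(\mathcal E')\ge1-CH^7e^{-t}$ on which, for all $h\in\mathcal H$ and $b=0,1,2$,*

$$\|\hat f_{h,b}-K_h*f\|^2\le\frac{Ct}{n_bh},\qquad\|\hat f_{h,b}\|_\infty\le C\left(1+\frac t{n_bh}\right), \tag{19}$$

$$L(\hat f_h)\ge c\left(n^{4a-1}+\frac1{nh}\right). \tag{20}$$

*Proof.* It suffices to obtain a failure probability of at most $Cne^{-t}$ for each fixed $h$.

The norm $\|\hat f_{h,b}-K_h*f\|$ has mean at most $\{R(K)/(n_bh)\}^{1/2}$. Changing one observation changes it by at most $2\{R(K)/h\}^{1/2}/n_b$. The bounded differences inequality gives, for all $z>0$,

$$\mathrm{pr}\left[\|\hat f_{h,b}-K_h*f\|>\{1+(2z)^{1/2}\}\left\{\frac{R(K)}{n_bh}\right\}^{1/2}\right]\le e^{-z}. \tag{21}$$

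Taking $z=t$ proves the first part of (19).

For the second part, partition the line into cells of length $h$. By (2), $\|\hat f_{h,b}\|_\infty$ is at most $C/(n_bh)$ times the largest cell count in block $b$. Given one observation, the number of others from its block in its cell is binomial with mean at most $Mn_bh$. Bernstein's inequality and a union bound over the observations bound every count by $C(n_bh+t)$, except with probability $2n_be^{-t}$.

For (20), write $\hat f_h-f=A+B$, where $A=\hat f_h-K_h*f$ and $B=K_h*f-f$. For $|\xi|\le1/M$, the characteristic function of $f$ has modulus at least $\frac34\cos\frac12-\frac14>\frac25$. Let $\phi_K$ be the Fourier transform of $K$. Plancherel's theorem gives

$$\|B\|^2\ge c\int_{|\xi|\le1/M}\{1-\phi_K(h\xi)\}^2d\xi\ge c\min(h^{2\kappa},1). \tag{22}$$

The last step holds because the integral is positive and continuous in $h$, is of exact order $h^{2\kappa}$ as $h\to0$, and tends to $2/M$ as $h\to\infty$.

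For a fixed unit vector $\psi\in L^2$, the quantity $\langle A,\psi\rangle$ is the centred average of $(K_h*\psi)(X_j)$. Its summands have variance at most $M\|K\|_1^2$ and are bounded by $2\{R(K)/h\}^{1/2}$. Put

$$\gamma=(t/n)^{1/2}+t/(nh^{1/2}).$$

Taking $\psi=B/\|B\|$, Bernstein's inequality gives $|\langle A,\psi\rangle|\le C\gamma$, except with probability $2e^{-t}$. Projecting $A+B$ on $\psi$ and on its orthogonal complement, we obtain

$$\|A+B\|\ge\max(\|A\|,\|B\|)-C\gamma. \tag{23}$$

Suppose first that $h>n^{-4a}$. Since $4a\kappa=\frac12-2a$, (22) gives $\|B\|\ge cn^{2a-1/2}$. Also $\gamma n^{1/2-2a}\le t^{1/2}n^{-2a}+tn^{-1/2}$, which is small. As $(nh)^{-1}\le n^{4a-1}$, (23) proves (20) in this case.

Suppose now that $h\le n^{-4a}$. For large $n$,

$$E\|A\|^2=\frac{R(K)/h-\|K_h*f\|^2}n\ge\frac{R(K)}{2nh}.$$

Inequality (21), applied to the whole sample, gives $E\|A\|^4\le C(nh)^{-2}$. Hölder's inequality then gives $E\|A\|\ge c(nh)^{-1/2}$.

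We use the lower tail of Talagrand's inequality (Klein and Rio, 2005) in the following form. Let $\zeta$ be the supremum of the sample averages of countably many centred functions, each bounded by $U$ and with variance at most $\sigma^2$. Then, for a universal constant $C$, with probability at least $1-e^{-t}$,

$$\zeta\ge E\zeta-C\big[\{t(\sigma^2+UE\zeta)/n\}^{1/2}+Ut/n\big].$$

Apply this to $\|A\|=\sup_\psi\langle A,\psi\rangle$, with $\psi$ ranging over a countable dense set of unit vectors. It gives $\|A\|\ge\frac12E\|A\|-C\gamma$. Here $\gamma(nh)^{1/2}=(th)^{1/2}+tn^{-1/2}$ is small, so (23) yields $L(\hat f_h)\ge c/(nh)$. Since now $(nh)^{-1}\ge n^{4a-1}$, (20) follows. $\square$

### 2.4 Attaining the Risk of the Candidate

We may assume that $t\ge M$, so that $L(g)\le L(\hat g)$. We may also assume that $n_1,n_2\ge n/3\ge m$ and $tm\le n$.

Work on $\mathcal E\cap\mathcal E'$, and write $h=\check h$ and $L^*=L(f^*)$. By (14) and (20),

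$$L^*\ge c\{n^{4a-1}+(nh)^{-1}\}. \tag{24}$$

If (16) selects $g$, or if $L^*\le L(g)$, then $L(f^\dagger)\le L(g)$. In the remaining case $L(g)<L^*$ and $\hat\Delta+W\ge0$. Then $\Delta\ge-2W$, that is,

$$L^*\le L(g)+2W. \tag{25}$$

By (15), (19) and (24),

$$\|u_1\|^2+\|u_2\|^2\le C\frac{m^2}{n^2}\frac t{mh}\le\frac C{nh}\le CL^* .$$

Since $u_0=f^*-g-u_1-u_2-r$ and $\|f^*-g\|^2\le4L^*$, we also have $\|u_0\|^2\le CL^*$. Thus $Pu_b^2\le M\|u_b\|^2\le CL^*$ for each $b$. The second part of (19) and the bound $0\le g\le t$ give

$$\|u_b\|_\infty\le Ct\{1+(nh)^{-1}\}\le Ctn^{1-4a}L^* .$$

Insert these bounds in (17), and use (24) and $m\ge n^{1-2a}/4$:

$$W\le C\left\{\left(\frac{tL^*}m\right)^{1/2}+\frac{t^2n^{1-4a}L^*}m+H^{-2}\right\}\le CL^*(t^{1/2}n^{-a}+t^2n^{-2a})\le Ctn^{-a}L^* .$$

For small $c_0$, (25) now gives $L^*\le(1+Ctn^{-a})L(g)$. Hence $L(f^\dagger)\le(1+Ctn^{-a})L(\hat g)$ throughout $\mathcal E\cap\mathcal E'$.

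Off that event, $L(f^\dagger)\le L(\hat g)+L^*\le L(\hat g)+CH$. Since $CH^8e^{-t}\le\delta/2$ for large $n$, taking expectations gives

$$MISE(f^\dagger)\le(1+Ctn^{-a})MISE(\hat g)+\delta/2. \tag{26}$$

### 2.5 Integration Considerations

The function $f^\dagger$ need not be a density. Following the idea of Glad, Hjort and Ushakov (2003), let $u$ be its $L^2$ projection on the set of nonnegative functions with integral at most one. That set is convex, is closed by Fatou's lemma, and contains $f$. Hence $L(u)\le L(f^\dagger)$.

Let $z$ spread the missing mass $1-\int u$ uniformly over $[X_1,X_1+6/\delta]$, and define $\tilde f=u+z$. This is a probability density, and

$$L(\tilde f)-L(u)\le\|z\|^2+2\langle z,u\rangle\le3\|z\|_\infty\le\delta/2 .$$

Combining this with (18) proves (5), and combining it with (26) proves (6). This completes the proof of Proposition 1. $\square$

## 3.0 Worst and Best Case Scenarios

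Now let there be $Q$ independent samples of size $n\ge3$ from square integrable densities, and put $N=nQ$. Apply Proposition 1 to each unit, with its own bandwidth rule and candidate. The worst case is settled by (5): however dissimilar the densities, every one of them is estimated with smaller MISE than by its separate kernel estimator.

For the gain, consider first simple pooling. Write $\bar f=Q^{-1}\sum_if_i$ and $\theta=2\kappa/(2\kappa+1)$, so that $\theta=4/5$ for a second order kernel.

PROPOSITION 3. *Assume (2) and (3), with $H\ge N$. Take as candidate the kernel estimator with bandwidth $h_p=N^{-1/(2\kappa+1)}$ based on the first $n-m$ observations of every sample. If $f_i\in\mathcal F_M$, $\|f_i^{(\kappa)}\|\le M$ and $\log H\le c_0n^a$, then*

$$\frac{MISE(\tilde f_i)}{MISE(\hat f_i)}\le\min\left[1,\ C\left\{Q^{-\theta}+n^\theta\|\bar f-f_i\|^2\right\}\right]. \tag{27}$$

*Proof.* The candidate has mean $K_{h_p}*\bar f$ and integrated variance at most $C/(Nh_p)$. Since $|1-\phi_K(\xi)|\le C|\xi|^\kappa$, its bias has norm at most $\|K\|_1\|\bar f-f_i\|+Ch_p^\kappa$. As $\delta\le N^{-1}$, (6) gives

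$$MISE(\tilde f_i)\le C(N^{-\theta}+\|\bar f-f_i\|^2).$$

Lemma 1 and the bound $\|\hat f-\hat f_{\check h}\|\le CH^{-3}$ give $MISE(\hat f_i)\ge cn^{4a-1}=cn^{-\theta}$. This proves the second bound in (27), and (5) proves the first. $\square$

For many candidates the withheld observations cost nothing to first order. Suppose an estimator has the form $n^{-1}\sum_j\varphi(\cdot,X_{ij})$, with $\varphi$ built from the other samples. Given those samples, its bias does not depend on $n$ and its variance is proportional to $1/n$. Withholding $m$ observations therefore multiplies its MISE by at most $n/(n-m)=1+O(n^{-2a})$. So (6) holds, with a larger constant, for the MISE of the full-sample version.

This applies to the pooled kernel estimator at any fixed bandwidth. It also applies to the unnormalized estimator of Ker (2004) with a fixed bandwidth $h$ and a bounded positive start $g_0$ computed from the other samples, for which $\varphi(y,x)=K_h(y-x)g_0(y)/g_0(x)$. Versions with standardization, normalization or a cross-validated choice of samples are covered directly by Proposition 1, once the $m$ observations are withheld.

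Since the candidate is arbitrary, there is a corresponding statement for every model of similarity.

PROPOSITION 4. *Assume (2), (3) and $\log H\le c_0n^a$. Let $\mathcal M$ be any nonempty set of $Q$-tuples of densities in $\mathcal F_M$. Let $\mathcal R$ be the minimax value over $\mathcal M$ of the average MISE for samples of size $n-m$. There are estimators $\tilde f_1,\dots,\tilde f_Q$, based on samples of size $n$, which satisfy (5) for all square integrable densities, inside or outside $\mathcal M$, and for which*

$$\sup_{\mathcal M}\ Q^{-1}\sum_{i=1}^QMISE(\tilde f_i)\le(1+C_0n^{-a}\log H)\mathcal R+2\delta. \tag{28}$$

*Proof.* Choose a procedure for samples of size $n-m$ whose maximum risk is within $\delta/(1+C_0n^{-a}\log H)$ of $\mathcal R$. Use its $i$th component as the candidate for unit $i$, and average (6) over $i$. $\square$

## 4.0 Conclusions

Under integrated squared error, borrowing from possibly similar densities need not involve a trade between the best and the worst case. For kernels satisfying (2) and bandwidth rules satisfying (3), one estimator is strictly better than the separate kernel estimator for every unit and every square integrable density. For bounded densities it is also asymptotically as good as any chosen candidate, up to the remainder $\delta$. This rests on identity (8), which shows that no such bandwidth rule makes the kernel estimator a Bayes rule. The histogram shows that a testing argument alone could not suffice.

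The result has limits. The margin $\delta$ is minute, and serves only to pay for errors of the test. The threshold in (16) is so conservative that we claim no appreciable gain at the sample sizes of Ker's simulations. Those simulations use the bandwidth that minimizes the true loss. Since $\tilde f$ uses the same $\hat h$ as the estimator it dominates, we make no claim that a feasible estimator dominates that infeasible one. Finding an exactly dominating estimator with substantial gains in small samples remains open.
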